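# A Short Proof for the Solution Path of SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SLOPE estimator sets some coefficients to zero and merges others into clusters, and this structure changes with the regularization parameter. Dupuis and Tardivel proved that the fitted value, and the estimator itself when it is unique, are continuous and piecewise linear in this parameter, and they described every piece explicitly. This article gives a short, self-contained proof of their full theorem. It rests on one observation: the vectors with a given pattern are parametrized by an open convex cone on which the penalty is linear. The proof needs no dual norm, no extraction of subsequences and no solution with a minimal number of clusters. It also covers tied or null penalty parameters.

## 1 Introduction

Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, a SLOPE estimator [1, 16] is any minimizer over $b\in\mathbb R^p$ of

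$$F(\gamma,b)=\frac12\|y-Xb\|_2^2+\gamma\sum_{i=1}^p\lambda_i|b|_{\downarrow i}.\tag{1}$$

Here $|b|_{\downarrow i}$ is the $i$-th largest of $|b_1|,\dots,|b_p|$, and $\gamma>0$ is the regularization parameter. Throughout, the penalty parameters satisfy $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$. Constant sequences give the LASSO [14] and arithmetic ones give OSCAR [3].

To tune $\gamma$, one wants to know how the minimizers depend on it. Piecewise linear dependence is classical in parametric quadratic programming (see [11] for the history) and for $\ell_1$ or other polyhedral penalties [7, 10, 15]. For SLOPE, Nomura [8] designed a path algorithm when $X$ is injective. Dupuis and Tardivel [4, Theorem 1] treated an arbitrary $X$, with $\lambda_1>\dots>\lambda_p>0$. They determined the interval on which each pattern of signs and clusters occurs, gave the affine formulas on it, and proved continuity. Their characterization builds on [2, Theorem 3.1].

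The proof in [4] is the simplest we know of the full statement. (The path is also a topic of the thesis [13], whose proofs we have not compared.) Besides linear algebra, it has four ingredients:

- a formula for the subdifferential of the penalty, derived in [2, Proposition 2.1] from the explicit dual norm by summation by parts;
- an interpolation between two solutions, which shows that each pattern occurs on an interval;
- a compactness argument on sequences of solutions, which gives continuity;
- a lemma on solutions with the fewest clusters, which makes the reduced Gram matrix invertible.

In this article we prove the theorem without these four steps. The only input specific to SLOPE is that the penalty is linear on an open cone of cluster values. What is needed about subgradients then follows because a linear form with an interior minimum is zero. This gives a single equivalence, from which the characterization, the interval property, the invertibility and both formulas are read off. The formulas then extend to the endpoints of their intervals, which gives continuity. The same input also yields the second theorem of [4] in a few lines, without permutahedra.

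Several ideas come from earlier work. The elimination by a pseudo-inverse is that of [2, 4]. Lemma 1 is known [2], and it reflects a general property of polyhedral functions; see [5, Proposition 2.1 and Lemma 2.2] and [6, Theorem 3.2]. Moving along a kernel to contradict uniqueness is a standard device, used in [4, 5]. Mairal and Yu [7, Lemma 2] deduced continuity from the affine pieces for the LASSO, under a rank assumption; the classical quotient norm lets us apply their argument to the fitted value with no such assumption. Our contribution is the shorter route through these ideas. All facts about SLOPE are proved below, and only textbook linear algebra and convexity are assumed.

## 2 Basic notions on SLOPE

We keep the notation of [4]. The transpose of a matrix $A$ is $A'$, its column space is $\operatorname{col}(A)$ and its Moore–Penrose pseudo-inverse is $A^+$. Recall that $(A')^+$ has range $\operatorname{col}(A)$ and that $(A')^+A'A=A$.

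### 2.1 Sorted $\ell_1$ norm

Let $J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{\downarrow i}$. Let $\|b\|_{(i)}=|b|_{\downarrow1}+\dots+|b|_{\downarrow i}$, which is the maximum of $c'b$ over the vectors $c\in\{-1,0,1\}^p$ with exactly $i$ nonzero entries. Each $\|\cdot\|_{(i)}$ is a norm. Hence so is $J_\lambda=\sum_{i=1}^p(\lambda_i-\lambda_{i+1})\|\cdot\|_{(i)}$, where $\lambda_{p+1}=0$.

### 2.2 SLOPE pattern

The next two definitions come from [12] and [2].

**Definition 1.** The *pattern* of $b\in\mathbb R^p$ is the vector with entries $\operatorname{patt}(b)_i=\operatorname{sign}(b_i)\,r_i$, where $r_i$ counts the distinct values among $|b_1|,\dots,|b_p|$ that lie in $(0,|b_i|]$.

There are finitely many patterns, and every pattern $m$ satisfies $\operatorname{patt}(m)=m$.

**Definition 2.** Let $m\ne0$ be a pattern and $k=\|m\|_\infty$. For $0\le j\le k$, let $p_j$ be the number of indices $i$ with $|m_i|\ge k+1-j$. The *pattern matrix* $U_m\in\mathbb R^{p\times k}$, the *clustered matrix* $\tilde X_m$ and the *clustered parameter* $\tilde\lambda_m\in\mathbb R^k$ are given by

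$$(U_m)_{ij}=\operatorname{sign}(m_i)\mathbf 1_{(|m_i|=k+1-j)},\qquad \tilde X_m=XU_m,\qquad(\tilde\lambda_m)_j=\lambda_{p_{j-1}+1}+\dots+\lambda_{p_j}.$$

The columns of $U_m$ are nonzero and have disjoint supports, so $U_m$ is injective. The vectors with pattern $m$ are exactly the vectors $U_ms$ with $s$ in the open convex cone

$$\mathbb R^{k+}=\{s\in\mathbb R^k:s_1>\dots>s_k>0\}.$$

Sorting the absolute values of $U_ms$ puts $s_j$ in positions $p_{j-1}+1,\dots,p_j$. Therefore

$$J_\lambda(U_ms)=\tilde\lambda_m's\qquad\text{for all }s\in\mathbb R^{k+}.\tag{2}$$

**Example 1.** The vectors with pattern $m=(-2,0,1,2)'$ are $U_ms=(-s_1,0,s_2,s_1)'$ with $s_1>s_2>0$. Their norm is $(\lambda_1+\lambda_2)s_1+\lambda_3s_2$, and $\tilde X_m=(X_4-X_1\,|\,X_3)$.

### 2.3 Subdifferential of the sorted $\ell_1$ norm

By definition, $v\in\partial J_\lambda(b)$ means that $b$ minimizes $c\mapsto J_\lambda(c)-v'c$ over $\mathbb R^p$. The set $\partial J_\lambda(b)$ is convex, since it is defined by linear inequalities in $v$. We will not need to compute it.

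**Lemma 1.** *Let $m\ne0$ be a pattern, $k=\|m\|_\infty$ and $s\in\mathbb R^{k+}$. Then $\partial J_\lambda(U_ms)=\partial J_\lambda(m)$, and every $v$ in this set satisfies $U_m'v=\tilde\lambda_m$.*

The lemma and the two theorems below are proved in the appendix.

## 3 Solution, fitted value and gradient paths

### 3.1 Solution set and fitted value

Let $\mathcal S(\gamma)$ be the set of minimizers of $F(\gamma,\cdot)$. It is nonempty by continuity and coercivity. A point $b$ minimizes the sum of a differentiable convex function $g$ and a finite convex function $h$ if and only if $-\nabla g(b)\in\partial h(b)$ [9, Theorems 23.8 and 25.1]. Here this rule reads

$$b\in\mathcal S(\gamma)\iff\tfrac1\gamma X'(y-Xb)\in\partial J_\lambda(b).\tag{3}$$

To define the fitted value, equip $\operatorname{col}(X)$ with the quotient norm $N(z)=\inf\{J_\lambda(b):Xb=z\}$, and put

$$G(\gamma,z)=\inf_{b:\,Xb=z}F(\gamma,b)=\tfrac12\|y-z\|_2^2+\gamma N(z),\qquad z\in\operatorname{col}(X).$$

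If $\widehat\beta\in\mathcal S(\gamma)$, then $G(\gamma,X\widehat\beta)\le F(\gamma,\widehat\beta)\le G(\gamma,z)$ for all $z$. Since $G(\gamma,\cdot)$ is strictly convex, $X\widehat\beta$ is its only minimizer. This vector, common to all solutions, is the *fitted value* $\widehat{\operatorname{fit}}(\gamma)$.

The next statement is Theorem 1 of [4], without the assumption $\lambda_1>\dots>\lambda_p>0$. Intervals may be empty or reduced to a point. A map on $(0,+\infty)$ is *piecewise linear* if it is affine on each of finitely many intervals covering $(0,+\infty)$.

**Theorem 1.** *Let $m\neq0$ be a pattern and $k=\|m\|_\infty$. Let $I_m$ be the set of $\gamma>0$ for which some element of $\mathcal S(\gamma)$ has pattern $m$.*

1. *The set $I_m$ is an interval. It consists of the $\gamma>0$ that satisfy both*

   $$\exists s\in\mathbb R^{k+}:\quad\tilde X_m'y-\gamma\tilde\lambda_m=\tilde X_m'\tilde X_ms\qquad\text{(positivity condition)},$$

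   $$X'(\tilde X_m')^+\tilde\lambda_m+\tfrac1\gamma X'\big(I_n-(\tilde X_m')^+\tilde X_m'\big)y\in\partial J_\lambda(m)\qquad\text{(subdifferential condition)}.$$

   *For $\gamma\in I_m$, every $s$ as in the positivity condition gives a solution $U_ms\in\mathcal S(\gamma)$ with pattern $m$.*

2. *The map $\widehat{\operatorname{fit}}$ is continuous and piecewise linear on $(0,+\infty)$, and for $\gamma\in I_m$,*

   $$\widehat{\operatorname{fit}}(\gamma)=(\tilde X_m')^+\tilde X_m'y-\gamma(\tilde X_m')^+\tilde\lambda_m.$$

3. *Suppose that $\mathcal S(\gamma)$ has a single element $\widehat\beta(\gamma)$ for every $\gamma>0$. Then $\widehat\beta$ is continuous and piecewise linear on $(0,+\infty)$. For $\gamma\in I_m$, the matrix $\tilde X_m'\tilde X_m$ is invertible and*

   $$\widehat\beta(\gamma)=U_m(\tilde X_m'\tilde X_m)^{-1}(\tilde X_m'y-\gamma\tilde\lambda_m).$$

### 3.2 Gradient path and clusters

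Lemma 1 also locates the boundaries between clusters. As in [4], let

$$\mathcal A(\gamma)=\Big\{i\in\{1,\dots,p\}:\ \big\|X'(y-\widehat{\operatorname{fit}}(\gamma))\big\|_{(i)}=\gamma(\lambda_1+\dots+\lambda_i)\Big\}.$$

**Theorem 2.** *Let $\gamma>0$ and $\widehat\beta\in\mathcal S(\gamma)$, and set $|\widehat\beta|_{\downarrow p+1}=0$. If $1\le i\le p$ and $|\widehat\beta|_{\downarrow i}>|\widehat\beta|_{\downarrow i+1}$, then $i\in\mathcal A(\gamma)$.*

This is the first statement of [4, Theorem 2]. The second statement there is the contrapositive: the sorted absolute values are constant on each block delimited by $\mathcal A(\gamma)$, and vanish after its last element.

## 4 Conclusion

Theorem 1 uses little about SLOPE: finitely many cones cover $\mathbb R^p$, each is convex and open in its linear span, and the norm is linear on each. The bijection between patterns and faces of the dual ball [12], which motivates the strictly decreasing parameters in [4], plays no role. Like the original theorem, the argument describes the pieces of the path but does not say which pattern follows a given one. For that algorithmic question we refer to [4, 8].

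## 5 Appendix

For a fixed pattern $m\ne0$, write $U=U_m$, $A=\tilde X_m=XU$ and $\ell=\tilde\lambda_m$.

### Proof of Lemma 1

Let $v\in\partial J_\lambda(Us)$. By (2),

$$J_\lambda(Ut)-v'Ut=(\ell-U'v)'t\qquad\text{for all }t\in\mathbb R^{k+}.$$

This linear form attains its minimum over the open set $\mathbb R^{k+}$ at $t=s$, so it is zero: $U'v=\ell$. Thus $c\mapsto J_\lambda(c)-v'c$ takes the same value $0$ at every $Ut$ as at its minimizer $Us$, which means that $v\in\partial J_\lambda(Ut)$. The lemma follows because $s$ and $t$ are arbitrary and $m$ is one of the vectors $Ut$. ∎

### Proof of Theorem 1

**1: characterization of $I_m$)** Put $f(\gamma)=(A')^+(A'y-\gamma\ell)\in\operatorname{col}(X)$. Let $\gamma>0$ and $s\in\mathbb R^{k+}$. By (3) and Lemma 1,

$$Us\in\mathcal S(\gamma)\iff\tfrac1\gamma X'(y-As)\in\partial J_\lambda(m)\implies A'As=A'y-\gamma\ell\implies As=f(\gamma),\tag{4}$$

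where the two implications come from multiplying by $U'$ and then by $(A')^+$. Hence

$$Us\in\mathcal S(\gamma)\iff A'As=A'y-\gamma\ell\ \text{ and }\ \tfrac1\gamma X'(y-f(\gamma))\in\partial J_\lambda(m).\tag{5}$$

Indeed, either side of (5) gives the two equalities in (4), and then the inclusions in (4) and (5) coincide. Once $f(\gamma)$ is expanded, the inclusion in (5) is the subdifferential condition. So (5) proves the characterization and the last assertion of statement 1.

**1: interval property)** The positivity condition says that an affine function of $\gamma$ lies in the convex set $A'A\,\mathbb R^{k+}$. The subdifferential condition says that an affine function of $1/\gamma$ lies in the convex set $\partial J_\lambda(m)$. Each defines a subinterval of $(0,+\infty)$, and $I_m$ is their intersection.

**2 and 3: affine expressions)** Let $\gamma\in I_m$. By (4), $\widehat{\operatorname{fit}}(\gamma)=f(\gamma)$. If $\mathcal S(\gamma)$ is a singleton, then by (5) and the injectivity of $U$, the system $A'As=A'y-\gamma\ell$ has exactly one solution in the open set $\mathbb R^{k+}$. Adding a small nonzero vector of $\ker(A'A)$ would give a second one. So $A'A$ is invertible and $\widehat\beta(\gamma)=U(A'A)^{-1}(A'y-\gamma\ell)$.

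**2 and 3: piecewise linearity and continuity)** By (3), the null pattern occurs on $I_0=\{\gamma>0:\frac1\gamma X'y\in\partial J_\lambda(0)\}$. This is again an interval, and the paths vanish on it. The finitely many nonempty intervals $I_m$, with $m=0$ now allowed, cover $(0,+\infty)$. Hence the paths are piecewise linear.

Let $(x,\Phi)$ stand for $(\widehat{\operatorname{fit}},G)$ in statement 2 and for $(\widehat\beta,F)$ in statement 3. In both cases $\Phi$ is jointly continuous, $x(\gamma)$ is the only minimizer of $\Phi(\gamma,\cdot)$, and $x$ agrees on $I_m$ with the affine map $x_m$ found above. For each fixed $z$, the inequality

$$\Phi(\gamma,x_m(\gamma))\le\Phi(\gamma,z)$$

holds on $I_m$, hence on its closure in $(0,+\infty)$. By uniqueness, $x=x_m$ on this closure. Thus $x$ is continuous on each of finitely many closed sets covering $(0,+\infty)$, so it is continuous. ∎

### Proof of Theorem 2

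The hypothesis gives $m=\operatorname{patt}(\widehat\beta)\ne0$ and $i=p_j$ for some $j\ge1$. By (3), the vector $v=\frac1\gamma X'(y-\widehat{\operatorname{fit}}(\gamma))$ lies in $\partial J_\lambda(\widehat\beta)$. The proof of Lemma 1 shows that $U'v=\ell$ and that the minimum of $c\mapsto J_\lambda(c)-v'c$ is $0$. Therefore every $c\in\{-1,0,1\}^p$ with exactly $i$ nonzero entries satisfies

$$v'c\le J_\lambda(c)=\lambda_1+\dots+\lambda_i.$$

The sum of the first $j$ columns of $U$ is such a vector, and for it $v'c=\ell_1+\dots+\ell_j=\lambda_1+\dots+\lambda_i$. Hence $\|v\|_{(i)}=\lambda_1+\dots+\lambda_i$, that is, $i\in\mathcal A(\gamma)$. ∎
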